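\documentclass[reprint,amsmath,amssymb,aps]{revtex4-1}
\begin{document}
\title{Universality of Finite-Range Coulomb Gas Models from a Decimated Ideal Gas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pandey, Kumar and Puri found that the unfolded spacing statistics of a finite-range Coulomb gas (FRCG) depend only on the range $d$ and the Dyson parameter $\beta$. We give an elementary proof for all fixed integers $d\ge0$ and $\beta\ge1$. It covers every fixed $C^1$ potential on the circle, and the bulk of the spectrum for every fixed $C^1$ binding potential on the line. Writing each repulsion factor as the integral over a hidden particle turns the model into an ideal gas in which every $(\beta d+1)$th particle is retained, up to a bounded random shift. The shift is governed by a finite Markov chain. The same representation gives the linear and constant terms of the spacing and number variances.
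\end{abstract}
\maketitle

\textit{Introduction.}\textemdash The eigenvalues of the classical random matrix ensembles are distributed like the charges of a logarithmic gas \cite{Dyson}. If each charge repels only $d$ neighbors on either side, the result is the finite-range Coulomb gas (FRCG), a model of spectra with level repulsion but no long-range rigidity. It appears in unpublished work of Pandey (see \cite{PKP}) and in \cite{BGS1,JK,BGS2}.

The main analytic result of Pandey, Kumar and Puri \cite{PKP} is that this gas is universal. A potential $V$ produces a level density proportional to $\exp[-\beta V/(\beta d+1)]$, and after unfolding the fluctuations depend on $d$ and $\beta$ alone. That paper also gives numerical evidence for a correspondence with banded random matrices and kicked rotors, including non-integer $d$, and for a crossover to classical statistics at large $d$. Those findings are not proved there, and we do not address them.

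The existing derivation has three stages. The density comes from moment equations, closed by treating interacting levels as coincident \cite{PKP1}, or from a functional integral \cite{KKK}. The potential is then cancelled, to leading order, by unfolding \cite{PKP,PKP1}. Finally, the large-$N$ limit is found from a transfer operator on functions of $d-1$ spacings, its eigenfunction expansion, and a saddle-point inversion of a Laplace transform \cite{BGS2}. These steps are carried out without error estimates.

In this Letter we give a complete proof using order statistics, the Perron--Frobenius theorem for a finite matrix, and integration by parts. Several ingredients are borrowed. Inserting particles between interacting pairs is Stanley's interpretation of the Selberg integral \cite{Stanley}, and the associated expansion in spacings is in \cite[Prop.~3.2]{KO}. For $d=1$, the description as a decimated Poisson sequence is the daisy model of \cite{HFS}. The cancellation we use on the circle is that of \cite{PKP,PKP1}, and conditioning on a window is a standard device for log-gases \cite{BEY}. What we add is that, for any fixed range, the rank of the $j$th level among all particles stays within a bounded distance of $(\beta d+1)j$. This fact yields the density, the limit and its universality.

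\textit{FRCG models.}\textemdash Fix integers $\beta\ge1$ and $d\ge0$, put $\xi=\beta d+1$, and let $N>2d$. On the line, the levels $x_1<\dots<x_N$ have the joint density
\begin{equation}\label{model}
P\propto\prod_{0<k-j\le d}(x_k-x_j)^\beta\prod_{j=1}^N e^{-\beta V(x_j)} .
\end{equation}
On the circle we take $0\le x_1<2\pi$ and $x_1<\dots<x_N<x_1+2\pi$, so that the labels start at a randomly chosen level, and we set $x_{j+N}=x_j+2\pi$. The pairs are then $1\le j\le N$, $j<k\le j+d$, and $x_k-x_j$ is replaced by the chord $2\sin[(x_k-x_j)/2]$.

The potential is $C^1$ and independent of $N$. On the circle it is periodic. On the line it is \emph{binding}, by which we mean that $e^{-\beta V(x)/\xi}$ is bounded by an integrable nonincreasing function of $|x|$. It suffices that $V(x)\ge c\log|x|$ for large $|x|$, with $c>d+1/\beta$.

Let $\rho=e^{-v}$, where $v=\beta V/\xi+\mathrm{const}$ is normalized to make $\rho$ a probability density. Let $F$ be a primitive of $\rho$, with $F(-\infty)=0$ on the line. The unfolded spacings are $s_j=N[F(x_{j+1})-F(x_j)]$. We compare their law with
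\begin{equation}\label{flat}
P_d\propto\delta\Big(\sum_{i=1}^N s_i-N\Big)\prod_{j=1}^N\prod_{k=j+1}^{j+d}(s_j+\dots+s_{k-1})^\beta ,
\end{equation}
where the indices are cyclic.

\medskip
\noindent\textbf{Theorem.} Under these assumptions the following hold as $N\to\infty$.

(a) In both geometries, $N^{-1}\sum_j\delta_{x_j}$ converges weakly to $\rho$, in probability.

(b) On the circle, the total variation distance between the law of $(s_1,\dots,s_N)$ and (\ref{flat}) tends to zero.

(c) For fixed $n$, the density of $n$ consecutive spacings under (\ref{flat}) converges, pointwise and in $L^1$, to a probability density $P_d^{(n)}$. For $d\ge1$, different pairs $(d,\beta)$ give different limits.

(d) Under (\ref{model}), the law of $(s_j,\dots,s_{j+n-1})$ converges to $P_d^{(n)}$ in total variation. Here $j$ is arbitrary on the circle, and $j/N\to\tau\in(0,1)$ on the line. The spacings $N\rho(x_i)(x_{i+1}-x_i)$ used in \cite{PKP} have the same limit in distribution.
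\medskip

\textit{Hidden particles for FRCG.}\textemdash Since $x_k-x_j=\int_{x_j}^{x_k}dy$, the factor $(x_k-x_j)^\beta$ can be replaced by $\beta$ labeled \emph{hidden particles} of type $(j,k)$, free to lie anywhere between levels $j$ and $k$. The word \emph{particle} will cover both levels and hidden particles. An order of the particles is \emph{admissible} if the levels increase and each hidden particle lies between its two levels. Admissibility is the only interaction left.

Let the indices run over $\mathbb Z$ for the moment, and assign each hidden particle to one of the gaps open to it. The set $\Lambda_i$ of hidden particles to the left of level $i$ contains all those with $k\le i$ and none with $j\ge i$. It is therefore specified by a subset $\sigma_i$ of the $H=\beta d(d-1)/2$ hidden particles with $j<i<k$. We call $\sigma_i$ the \emph{state} at $i$, measure its labels relative to $i$, and write $h_i=|\sigma_i|$.

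Call a step $\sigma_i\to\sigma_{i+1}$ allowed if $\Lambda_i\subseteq\Lambda_{i+1}$. Assignments then correspond bijectively to paths of allowed steps, with gap $i$ receiving $\Lambda_{i+1}\setminus\Lambda_i$. Exactly $\beta d$ hidden particles have $k=i+1$, so the number in gap $i$ is
\begin{equation}\label{tele}
m_i=\beta d+h_{i+1}-h_i,\qquad 0\le h_i\le H .
\end{equation}
Define a finite matrix by $T(\sigma_i,\sigma_{i+1})=m_i!$ for allowed steps, and $T=0$ otherwise. Its entries count the orders within a gap.

From any state we reach the empty state in $d$ steps, by putting each remaining hidden particle in the last gap open to it. From the empty state every step is allowed. Hence all entries of $T^{d+1}$ are positive. For such a matrix, the Perron--Frobenius theorem \cite{Seneta} gives an eigenvalue $\lambda>0$, positive right and left eigenvectors $u,\tilde u$ with $\tilde u\cdot u=1$, and $0<\vartheta<1$, such that
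\begin{equation}\label{PF}
\lambda^{-n}T^n(\sigma,\sigma')=u(\sigma)\tilde u(\sigma')+O(\vartheta^n).
\end{equation}
Angular brackets will denote averages over the stationary Markov chain with one-site law $\tilde u(\sigma)u(\sigma)$ and transition probabilities $T(\sigma,\sigma')u(\sigma')/[\lambda u(\sigma)]$.

Now fix levels $a$ and $b>a+d$ at the points $0$ and $\ell$, and fix $\sigma_a,\sigma_b$. These states determine which particles lie between the two levels. By (\ref{tele}) there are $L-1$ of them, where
\[
L=\xi(b-a)+h_b-h_a .
\]
Place them independently and uniformly in $[0,\ell]$, and condition on an admissible order. We call this law a \emph{bridge}. The order of independent uniform points is uniformly distributed and independent of their sorted positions. Thus a path has probability proportional to $\prod_iT(\sigma_i,\sigma_{i+1})$, and given the path, level $i$ is the uniform order statistic of rank
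\begin{equation}\label{rank}
\xi(i-a)+h_i-h_a .
\end{equation}

\medskip
\noindent\textbf{Lemma.} Take any sequence of bridges and indices $j$ with $j-a\to\infty$, $b-j\to\infty$ and $\ell/(b-a)\to1$. The density of the spacings $s_j,\dots,s_{j+n-1}$ between levels converges, pointwise and in $L^1$, to
\begin{equation}\label{limit}
P_d^{(n)}(s_1,\dots,s_n)=\Big\langle\prod_{i=1}^n g_{\xi+h_{i+1}-h_i}(s_i)\Big\rangle ,
\end{equation}
where $g_\nu(s)=\xi^\nu s^{\nu-1}e^{-\xi s}/(\nu-1)!$.

\smallskip
\noindent\textit{Proof.} Let sums and products run over $j\le i<j+n$. The piece $\sigma_j,\dots,\sigma_{j+n}$ of the path has probability
\[
\frac{T^{j-a}(\sigma_a,\sigma_j)\,T^{b-j-n}(\sigma_{j+n},\sigma_b)}{T^{b-a}(\sigma_a,\sigma_b)}\prod_i T(\sigma_i,\sigma_{i+1}).
\]
By (\ref{PF}) the fraction tends to $\lambda^{-n}\tilde u(\sigma_j)u(\sigma_{j+n})$, which gives the law of the stationary chain. Given this piece, put $A=\sum_i(m_i+1)$. The spacings are differences of uniform order statistics, so they have the Dirichlet density
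\[
\frac{(L-1)!}{(L-A-1)!\,\ell^{A}}\Big(1-\frac{\sum_i s_i}{\ell}\Big)_+^{L-A-1}\prod_i\frac{s_i^{m_i}}{m_i!}.
\]
Since $L/\ell\to\xi$, this tends to $\prod_i g_{m_i+1}(s_i)$. Summing over the finitely many pieces gives pointwise convergence. Scheff\'e's lemma gives convergence in $L^1$. \hfill$\square$
\medskip

Expand the product in (\ref{flat}). Each $N$-periodic assignment contributes $\prod_i s_i^{m_i}$, which is also the weight obtained by integrating out its hidden particles. So (\ref{flat}) is a mixture of bridges with $a=1$, $b=N+1$, $\ell=N$ and $\sigma_a=\sigma_b$. By cyclic symmetry any block of $n$ spacings can be moved to the middle, and the Lemma gives the limit in (c).

By (\ref{limit}), $P_d^{(1)}(s)$ is $e^{-\xi s}$ times a polynomial. For $d\ge1$ its lowest power is $s^\beta$. Indeed, gap $i$ must contain the $\beta$ hidden particles of type $(i,i+1)$, all others can avoid it, and every allowed step has positive probability. The limit therefore determines $\xi$ and $\beta$, and (c) is proved.

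\textit{Universality on the circle.}\textemdash Let $Q$ be the law under which $x_1$ has density $\rho$ and the unfolded spacings, independently of $x_1$, have law (\ref{flat}). Its density in the variables $x_j$ is proportional to $\prod_{\rm pairs}[F(x_k)-F(x_j)]^\beta\prod_j\rho(x_j)$. Each level belongs to $2d$ pairs, and $e^{-\beta V}\propto\rho^{\beta d+1}$. Hence $dP/dQ=G/\mathbb E_QG$, where
\begin{gather*}
G=\prod_{\rm pairs}q(x_j,x_k)^\beta,\\
q(x,y)=\frac{2\sin[(y-x)/2]\sqrt{\rho(x)\rho(y)}}{F(y)-F(x)} .
\end{gather*}
As $\rho$ is positive and $C^1$, both $\sqrt{\rho(x)\rho(y)}$ and the mean of $\rho$ over $[x,y]$ equal $\rho(\frac{x+y}2)+o(y-x)$. Thus $\log q=o(y-x)$ as $y-x\to0$, uniformly in $x$. Since $q$ is bounded above, we also have $\log q\le C(y-x)$ for all $0<y-x<2\pi$. But
\[
\sum_{\rm pairs}(x_k-x_j)=\pi d(d+1).
\]
So $G$ is bounded uniformly in $N$, and tends to $1$ when the largest gap tends to zero.

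Under $Q$, Eq.~(\ref{rank}) and the Glivenko--Cantelli theorem give
\begin{equation}\label{GC}
\max_{1\le j\le N+1}\Big|F(x_j)-F(x_1)-\frac{j-1}{N}\Big|\to0
\end{equation}
in probability. In particular the largest gap tends to zero, and $\mathbb E_Q|G-1|\to0$ by bounded convergence. The total variation distance between $P$ and $Q$ therefore tends to zero, which proves (b). Then (\ref{GC}) holds under $P$ and gives (a), while (c) gives the first assertion of (d).

\textit{Universality on the line.}\textemdash There are now $M=\xi N-K$ particles in all, with $K=\beta d(d+1)/2$. Denote their positions, levels included, by $y_1,\dots,y_M$. The gas (\ref{model}) is a marginal of the weight $\exp[-\xi\sum_jv(x_j)]$ on the set $\Omega\subset\mathbb R^M$ of admissibly ordered configurations. Put
\[
D(t)=\xi\,\#\{j:x_j\le t\}-\#\{i:y_i\le t\}.
\]
A hidden particle of type $(j,k)$ in $(-\infty,t]$ has $x_j\le t$, and each $j$ accounts for at most $\beta d$ of them. So $D\ge0$. The same count from the right gives $K-D\ge0$. Thus
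\begin{equation}\label{D}
0\le D(t)\le K .
\end{equation}
This bound lets us share the potential equally among all particles.

We first find the density. Let $e^{-v(x)}\le\psi(|x|)$ with $\psi$ nonincreasing and integrable. For $R>0$, set $w=v$ on $[-R,R]$ and $w(x)=-\log\psi(|x|)$ elsewhere, so that $w\le v$. For almost every configuration no particle sits at a jump of $w$, and Stieltjes integration by parts gives
\begin{multline*}
\xi\sum_jw(x_j)-\sum_iw(y_i)=\int w\,dD\\
=Kw(0)-\int_{-\infty}^0D\,dw+\int_0^\infty(K-D)\,dw .
\end{multline*}
By (\ref{D}), the term $Kw(0)$ and the contribution of $[-R,R]$ together have modulus at most a constant $C_R$ independent of $N$. The two tails contribute a nonnegative amount, because $w$ increases outward. They contribute zero if all particles lie in $(-R,R)$.

The integral over $\Omega$ of a symmetric function is $c_N$ times its integral over $\mathbb R^M$, where $c_N$ is the fraction of orders that are admissible. Hence $Z_N(v)=\int_\Omega e^{-\xi\sum_jv(x_j)}dy$ satisfies
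\[
e^{-C_R}\Big(\int_{-R}^Re^{-v}\Big)^M\le\frac{Z_N(v)}{c_N}\le e^{C_R}\Big(\int e^{-w}\Big)^M .
\]
In particular (\ref{model}) is normalizable. Letting $N\to\infty$ and then $R\to\infty$, we obtain
\begin{equation}\label{free}
N^{-1}\log[Z_N(v)/c_N]\to\xi\log\int e^{-v}.
\end{equation}
The normalization of $v$ was not used, so (\ref{free}) also holds for $v-tf/\xi$, where $f$ is $C^1$ with compact support. Subtracting the two limits,
\[
N^{-1}\log\mathbb E\,e^{t\sum_jf(x_j)}\to\xi\log\int e^{tf/\xi}\rho .
\]
The right side is $t\int f\rho+O(t^2)$. Markov's inequality, with small $t$ of either sign, now gives $N^{-1}\sum_jf(x_j)\to\int f\rho$ in probability. This proves (a).

For the spacings, fix $0<\epsilon<\min(\tau,1-\tau)$, and let $a=j-\lfloor\epsilon N\rfloor$ and $b=j+\lfloor\epsilon N\rfloor$. Condition on $x_a,x_b,\sigma_a,\sigma_b$. This fixes the set of particles in $I=(x_a,x_b)$ and decouples them from the others. It also fixes $D(x_a+)$ and $D(x_b-)$, and hence the boundary terms when $\int_Iv\,dD$ is integrated by parts. On admissible orders, the conditional density of the particles in $I$ is therefore proportional to
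\begin{equation}\label{window}
\prod_{y_i\in I}\rho(y_i)\,\exp\Big[\int_ID(t)v'(t)\,dt\Big].
\end{equation}
By (\ref{D}) the exponent has modulus at most $\eta=K\int_I|v'|$. Deleting the exponential thus changes the normalized law by at most $1-e^{-2\eta}\le2\eta$ in total variation. Once it is deleted, the map $y\mapsto N[F(y)-F(x_a)]$ turns (\ref{window}) into a bridge with $\ell=N[F(x_b)-F(x_a)]$.

By (a), $F(x_a)\to\tau-\epsilon$ and $F(x_b)\to\tau+\epsilon$ in probability. So $\ell/(b-a)\to1$ in probability, and the Lemma applies. Averaging over the conditioning, we find that the total variation distance in (d) has upper limit at most
\[
2K\int_{F^{-1}(\tau-\epsilon)}^{F^{-1}(\tau+\epsilon)}|v'(t)|\,dt .
\]
This tends to zero with $\epsilon$.

Finally, $N\rho(x_i)(x_{i+1}-x_i)=s_i\,\rho(x_i)/\rho(z_i)$ for some $z_i\in(x_i,x_{i+1})$. For $j\le i<j+n$ the last ratio tends to $1$ in probability. On the circle this follows from (\ref{GC}), and on the line from $x_i,x_{i+1}\to F^{-1}(\tau)$. The proof of the Theorem is complete. \hfill$\square$

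\textit{Fluctuation measures.}\textemdash Equation (\ref{limit}) describes the limiting spectrum directly. Take a Poisson sequence of rate $\xi$, started at a level and independent of the chain, and keep the points numbered
\[
\xi n+X_n,\qquad X_n=h_{n+1}-h_1 .
\]
The sum of $n$ spacings thus has density $p_{n-1}=\langle g_{\xi n+X_n}\rangle$. The mean-field spacing density of \cite{PKP} is $g_{\xi n}$, and omits only the bounded shift $X_n$.

Let $\sigma^2(n-1)$ be the variance of $p_{n-1}$. The cluster function and number variance are defined by $1-Y_2=\sum_{n\ge1}p_{n-1}$ and $\Sigma^2(r)=r-2\int_0^r(r-s)Y_2(s)\,ds$. We show that, with $\gamma=2\,\mathrm{Var}(h_1)/\xi^2$ and some $c>0$,
\begin{align}
\sigma^2(n-1)&=n/\xi+\gamma+O(\vartheta^n),\label{var}\\
Y_2(s)&=O(e^{-cs}),\label{Y}\\
\Sigma^2(r)&=\frac r\xi+\gamma+\frac{\xi^2-1}{6\xi^2}+O(e^{-cr/2}).\label{num}
\end{align}
The slope $1/\xi$ was found in \cite{BGS2}. For general $d$, Ref.~\cite{PKP} obtains these forms from the mean-field approximation, with $\gamma$ estimated by simulation when $d>2$.

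Let $X$ be the difference of two independent copies of $h_1$, so that $\langle X^2\rangle=\gamma\xi^2$. Both $X_n$ and $X$ have mean zero and lie in $[-H,H]$. By (\ref{PF}) their laws differ by $O(\vartheta^n)$. Since $g_\nu$ has mean $\nu/\xi$ and variance $\nu/\xi^2$, we have $\sigma^2(n-1)=n/\xi+\langle X_n^2\rangle/\xi^2$. This gives (\ref{var}).

Next, $1-Y_2=\sum_{\nu\ge1}B_\nu g_\nu$, where $B_\nu=\sum_{n\ge1}\Pr(\xi n+X_n=\nu)$. Only terms with $|\xi n-\nu|\le H$ contribute, so
\[
B_\nu=\Pr(X\equiv\nu\bmod\xi)+O(\vartheta^{\nu/\xi}).
\]
The first term has period $\xi$ and mean $1/\xi$. It is therefore $1/\xi$ plus a linear combination of sequences $\omega^{\nu-1}$ with $\omega^\xi=1$, $\omega\ne1$. Apply the identity $\sum_\nu z^{\nu-1}g_\nu(s)=\xi e^{-\xi(1-z)s}$ with $z=1$, $z=\omega$ and $z=\vartheta^{1/\xi}$. This gives (\ref{Y}).

For small $\alpha>0$ put $e^t=1+\alpha/\xi$, so that $g_\nu$ has Laplace transform $e^{-t\nu}$. The means of $X_n$ and $X$ agree, so $\langle e^{-tX_n}\rangle=\langle e^{-tX}\rangle+O(t^2\vartheta^n)$. Summing the geometric series in $n$,
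\begin{multline*}
\frac1\alpha-\int_0^\infty e^{-\alpha s}Y_2(s)\,ds=\frac{\langle e^{-tX}\rangle}{(1+\alpha/\xi)^\xi-1}+O(\alpha^2)\\
=\frac1\alpha-\frac{\xi-1}{2\xi}+\Big(\frac{\xi^2-1}{12\xi^2}+\frac\gamma2\Big)\alpha+O(\alpha^2).
\end{multline*}
The constant term is $-\int_0^\infty Y_2\,ds$ and the coefficient of $\alpha$ is $\int_0^\infty sY_2\,ds$. Together with (\ref{Y}), these give (\ref{num}).

\textit{Exact results for $d=0,1,2$.}\textemdash For $d=0,1$ we have $H=0$, so the spacings are independent with density $g_\xi$, and $\gamma=0$. These are the Poisson and daisy models.

For $d=2$, a state is a subset of $\beta$ labels and every step is allowed, with $T(\sigma,\sigma')=(2\beta+|\sigma'|-|\sigma|)!$. Taking complements transposes $T$, so $\tilde u(\sigma)\propto u(\sigma^c)$. Put $\phi(s)=\sum_\sigma u(\sigma)(\xi s)^{|\sigma|}$. By the binomial theorem, $Tu=\lambda u$ gives
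\[
\int_0^\infty e^{-\xi s}s^\beta(s+t)^\beta\phi(s)\,ds=\lambda\xi^{-\xi}\phi(t),
\]
and the sum over paths in (\ref{limit}) becomes
\[
P_2^{(n)}\propto\phi(s_1)\phi(s_n)\prod_{i=1}^ns_i^\beta e^{-\xi s_i}\prod_{i=1}^{n-1}(s_i+s_{i+1})^\beta .
\]
These are the integral equation and the joint density of \cite{BGS2,PKP}. The stationary law is invariant under complements, so for $\beta=1$ the variable $h_1$ equals $0$ or $1$ with equal probability. Hence $\gamma=2\cdot\frac14/9=1/18$, which is the value obtained in \cite{PKP} by solving the integral equation.

\textit{Conclusion.}\textemdash For fixed integers $d$ and $\beta$, the limiting FRCG spectrum is an ideal gas decimated in the ratio $1:\xi$ with a bounded shift. The ratio divides the potential by $\xi$ and fixes the slope of the number variance. The bound on the shift makes the unfolded bulk spacings the same for all $C^1$ periodic or binding potentials. The variance of the shift gives the constant $\gamma$ that the mean-field approximation misses.

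\end{document}
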